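\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{How Sparse Can Random Features Be for Monitoring a Generic Smooth Process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse random features reduce the cost of nonlinear principal component analysis in process monitoring. We ask how sparse they can be before faults are missed, and show that the answer is the intrinsic dimension $d$ of the process, to within one. Normal data are noisy readings of $D>d$ smooth sensors on a compact $d$-dimensional state manifold without boundary. The results hold for almost every choice of sensors.

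Suppose that $D\ge 3d+1$ and that each random Fourier feature reads $d+1$ random sensors with Gaussian weights. For every $\delta>0$ and every small enough noise bound $\sigma$, a suitably tuned $Q$ chart needs only $\sigma^{-\delta}$ features and training samples. With high probability it has no false alarms and flags every point of a given bounded region at distance more than $\sigma^{1-\delta}$ from the normal manifold.

Suppose instead that $d\ge2$ and that each feature is a continuous function of at most $d-1$ sensors. Then a chart whose limit is $1/\alpha$ times its in-control mean detects small sensor biases with probability at most about $\alpha$. The size of the missed biases does not depend on the number or form of the features, the sample size or the noise level. This follows from a new inequality: a sum of functions of $d-1$ variables is controlled in $L^2$ on a full-dimensional cube by its $L^2$ norm on a generic $d$-dimensional surface. The case of exactly $d$ sensors per feature is left open.
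\end{abstract}
\end{frontmatter}

\section{Introduction}

A plant may carry hundreds of sensors, while its normal operation is driven by a few underlying quantities. Kernel principal component analysis (PCA) learns the nonlinear relations that this imposes on the readings. It raises an alarm when the reconstruction error of a new sample, the $Q$ statistic, is large \cite{Lee,Hoffmann}. Random Fourier features make the method cheaper \cite{RR,LopezPaz}. Chen and Jiang \cite{CJ} lower the cost further by drawing the frequencies from a sparse Bernoulli matrix. They report little loss in fault detection at density $p=0.05$, which means fewer than three nonzero entries per feature on a benchmark with 52 sensors. This raises the question of how many sensors a feature really has to read.

Existing theory does not answer it. The analyses in \cite{CJ,LopezPaz,SS} concern kernel approximation or average reconstruction error. Fast transforms \cite{Fastfood,MSW} approximate the Gaussian kernel by mixing all coordinates. A sparse feature map cannot do this uniformly, because changing one sensor leaves most features unchanged. Detection guarantees are known for kernels rich enough to separate every closed set \cite{DRT}, and sparse kernels are not of this kind. Features with sparse Gaussian frequencies are studied in \cite{Hashemi}, for regression functions that are assumed to have low interaction order.

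The question is also related to the conditioning of functional ANOVA models. Stone's norm inequality \cite{Stone} requires a design density in the full space. Near-degeneracy and extrapolation of additive models are studied in \cite{DBS,DM}. Monitoring requires an inequality for higher-order interactions under a design concentrated on a manifold, and we know of no earlier result of this kind.

We study detection directly, with no assumption of low interaction order. The process has $d$ degrees of freedom and generic smooth sensors, in the sense of Section~\ref{sec:model}. Our contributions are the following.
\begin{itemize}
\item \emph{Reading $d+1$ sensors is enough.} Let $D\ge3d+1$ and give the nonzero frequencies Gaussian weights. As the noise bound $\sigma$ tends to zero, a suitably tuned $\sqrt Q$ measures the distance to the normal manifold on any bounded region, down to the noise level and up to a factor $\sigma^{-\delta}$. Here $\delta>0$ is arbitrary, and $\sigma^{-\delta}$ features and samples suffice (Theorem~\ref{thm:detect}).
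\item \emph{Reading $d-1$ sensors is not enough.} Outside a set of states of small probability, a small sensor bias can raise the mean of $Q$ only by a factor close to one. The bound is uniform over all continuous features of at most $d-1$ sensors and all tuning choices (Theorem~\ref{thm:blind}).
\item \emph{A norm inequality for singular designs.} Near almost every point of a generic $d$-dimensional surface, a model of interaction order $d-1$ is controlled off the surface by its values on the surface, with no loss of derivatives (Theorem~\ref{thm:norm}). This local statement fails at order $d$.
\end{itemize}

Section~\ref{sec:pca} sets up the model and states the geometric results. Section~\ref{sec:monitor} applies them to monitoring, and Section~\ref{sec:conc} concludes. All proofs are in the supplementary material at the end. The paper is theoretical and reports no experiments.

\section{Nonlinear PCA Based on Sparse Random Features}\label{sec:pca}

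\subsection{Process Model}\label{sec:model}

The state space $\cT$ is a compact smooth manifold of dimension $d\ge1$ without boundary, embedded in some Euclidean space. Smooth means $C^\infty$. The state $T$ has a law $\mu$ with a smooth positive density. The sensors form a smooth map $g:\cT\to\R^D$ with $D>d$, and $\cM=g(\cT)$ is the normal set. A normal sample is
\[
X=g(T)+e,
\]
where the noise $e$ is independent of $T$. A sensor bias $f\in\R^D$ replaces $X$ by $X+f$. For $S\subset[D]=\{1,\dots,D\}$, we write $x_S$, $g_S$ and $\cM_S$ for the projections to the coordinates in $S$.

Some genericity is necessary. A round sphere of any dimension, for example, is cut out by sums of functions of single coordinates. We use the notion of \cite{SYC}.

\begin{definition}
A property holds for \emph{almost every} $g$ if the following is true for all large $N$. For every smooth $g_0$, the property holds for $g_0+P$ for Lebesgue almost every polynomial map $P$ of degree at most $N$.
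\end{definition}

\subsection{Sparse Random Feature PCA}

\begin{definition}\label{def:feature}
Let $B_j\in\{0,1\}^D$ be identically distributed random masks, let $\xi_j\sim N(0,I_D)$, and let $u_j$ be uniform on $(0,2\pi)$, all independent. The sparse Gaussian features with bandwidth $b$ are
\[
z_j(x)=\sqrt2\cos(x^\top w_j+u_j),\qquad w_j=(B_j\odot\xi_j)/b\qquad(j=1,\dots,m),
\]
where $\odot$ is the entrywise product. The masks \emph{cover order $s$} if every set of $s$ sensors lies in the support of $B_1$ with positive probability.
\end{definition}

A uniformly chosen set of exactly $s$ sensors covers order $s$. Independent Bernoulli entries with any fixed $p>0$ cover every order.

Put $Z(x)=m^{-1/2}(z_1(x),\dots,z_m(x))^\top$. Given independent normal samples $X_1,\dots,X_n$, define
\[
\overline Z(x)=Z(x)-\frac1n\sum_{k=1}^nZ(X_k),\qquad R=\frac1n\sum_{k=1}^n\overline Z(X_k)\overline Z(X_k)^\top .
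\]
Let the columns of $V$ be the orthonormal eigenvectors of $R$ with eigenvalues above a cut-off $\lambda$. The monitoring statistic is
\begin{equation}\label{eq:Q}
Q(x)=\|(I-VV^\top)\overline Z(x)\|^2 .
\end{equation}

The features in \cite{CJ} have centered Bernoulli frequencies without the Gaussian weights. They take at most $2^D$ frequency values, so their kernel matrix has rank at most $2^{D+1}$. The Gaussian kernel matrix of distinct points is nonsingular. Hence the convergence as $m\to\infty$ stated in \cite[Theorem~1]{CJ} cannot hold for $n>2^{D+1}$ distinct points, and we do not use it. We return to these features in Section~\ref{sec:equal}.

\subsection{Theoretical Justification}

The residual directions of PCA are combinations of features that nearly vanish on normal data. They play the role of the redundancy relations of model-based fault detection \cite{CW}. The first result says that relations among $d+1$ sensors describe the whole normal set.

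\begin{lemma}\label{lem:relations}
Let $D\ge3d+1$. The following hold for almost every $g$.
\begin{enumerate}
\item[(a)] For every $r>0$ there are $c>0$ and finitely many functions $\varphi_l\in C_c^\infty(\R^{S_l})$ with $|S_l|=d+1$, each vanishing on $\cM_{S_l}$, such that
\[
\max_l|\varphi_l(x_{S_l})|\ge c\,\dist(x,\cM)\qquad(\|x\|\le r).
\]
\item[(b)] For every $f\ne0$, only finitely many states $t$ satisfy $g(t)+f\in\cM$.
\end{enumerate}
\end{lemma}

With $d-1$ sensors there are not even approximate relations. For $d\ge2$, let $\cS$ be the family of $(d-1)$-element subsets of $[D]$, and put
\[
\cA=\Big\{h(x)=\sum_{S\in\cS}h_S(x_S):\ h_S:\R^S\to\R\text{ continuous}\Big\}.
\]

\begin{theorem}\label{thm:norm}
Let $2\le d<D$. For almost every $g$ there is an open set $\cT_0\subset\cT$ with $\mu(\cT_0)=1$ and the following property. For each $t_0\in\cT_0$ and each neighborhood $\Omega$ of $t_0$, there are a cube $I\subset\R^D$ centered at $g(t_0)$ and a constant $C$ such that
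\begin{equation}\label{eq:norm}
\int_I h(x)^2\,dx\le C\int_\Omega h(g(t))^2\,d\mu(t)\qquad\text{for all }h\in\cA .
\end{equation}
\end{theorem}

The constant does not depend on how fast $h$ oscillates, which allows us to treat all bandwidths at once. The order $d-1$ cannot be raised. If $g_J$ is a local chart, where $|J|=d$, and $i\notin J$, then $x_i-g_i(g_J^{-1}(x_J))$ has order $d$ and vanishes on $g(\Omega)$ for small $\Omega$.

The proof has three parts. A counting argument for power series expresses the derivatives of $h$ across $\cM$ through its derivatives along $\cM$. This controls the smooth part of $h$. An averaging lemma then separates the oscillating parts of different terms $h_S$. An iteration over scales absorbs the remaining error.

\section{Nonlinear Process Monitoring}\label{sec:monitor}

Expectations and alarm probabilities below refer to a new sample, with the fitted statistic held fixed. For $0<\alpha<1$, put
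\[
Q_\alpha=\alpha^{-1}\,\E Q(X).
\]
By Markov's inequality, the chart that alarms when $Q>Q_\alpha$ has false alarm rate at most $\alpha$.

\subsection{Features That Read $d+1$ Sensors}

\begin{theorem}\label{thm:detect}
Let $D\ge3d+1$, and fix a mask law that covers order $d+1$. For almost every $g$ and all $r>0$ and $0<\delta<1/2$, the following holds. Suppose that $\|e\|\le\sigma$ almost surely, and take
\[
m,n\ge\sigma^{-\delta},\qquad b=\sigma^{\delta/(2D+4)},\qquad \lambda=\sigma^2/b^4 .
\]
Then, with probability tending to one over the features and training samples as $\sigma\to0$,
\begin{equation}\label{eq:twosided}
\sigma^{\delta}\le\frac{\sqrt{Q(x)}+\sigma}{\dist(x,\cM)+\sigma}\le\sigma^{-\delta}\qquad\text{for all }\|x\|\le r .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:detect}
In the setting of Theorem~\ref{thm:detect}, the following hold.
\begin{enumerate}
\item[(a)] With probability tending to one, the chart with limit $4\sigma^{2-2\delta}$ has false alarm rate zero and flags every $x$ with $\|x\|\le r$ and $\dist(x,\cM)\ge3\sigma^{1-2\delta}$.
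\item[(b)] For every fixed $\alpha$ and every fixed bias $f\ne0$, the detection rate $\Pr\{Q(X+f)>Q_\alpha\}$ tends to one in probability.
\end{enumerate}
\end{corollary}

Points within distance $\sigma$ of $\cM$ can be normal readings. So no method, dense or sparse, can improve the detection radius in (a) by more than a factor of order $\sigma^{-2\delta}$ for all admissible noise laws. The form in the abstract follows by replacing $\delta$ with a smaller value.

\subsection{Features That Read at Most $d-1$ Sensors}

Call $Q$ a \emph{statistic of order $d-1$} if it is a finite sum of squares of functions in $\cA$. This includes \eqref{eq:Q} and Hotelling's $T^2$ whenever each feature is a continuous function of at most $d-1$ sensors. The features need not be random or trigonometric, and they may be chosen with full knowledge of the process.

\begin{theorem}\label{thm:blind}
Let $2\le d<D$. For almost every $g$ and every $\varepsilon>0$, there are a compact set $\cT_\varepsilon\subset\cT$ with $\mu(\cT_\varepsilon)\ge1-\varepsilon$ and a number $f_0>0$, depending only on $g$, $\mu$ and $\varepsilon$, with the following property. For every noise law, every statistic $Q$ of order $d-1$ and every bias with $\|f\|\le f_0$,
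\begin{equation}\label{eq:blind}
\E\big[Q(X+f)\mathbf 1\{T\in\cT_\varepsilon\}\big]\le(1+\varepsilon)\,\E Q(X).
\end{equation}
Consequently, $\Pr\{Q(X+f)>Q_\alpha\}\le\alpha+2\varepsilon$ for every $0<\alpha<1$.
\end{theorem}

Let $d\ge2$ and $D\ge3d+1$, fix a nonzero bias with $\|f\|\le f_0$, and let the noise tend to zero. With $d+1$ sensors per feature, the detection rate tends to one. With $d-1$ sensors per feature, it stays below $\alpha+2\varepsilon$, however many features and samples are used. Theorem~\ref{thm:blind} concerns limits above the in-control mean, and says little about limits very close to that mean.

\subsection{Features with Equal Weights}\label{sec:equal}

The random weights in Definition~\ref{def:feature} matter. The frequencies of \cite{CJ} are $(B_j-p\mathbf 1)/\sqrt{cp(1-p)/2}$, where $c$ is a width parameter.

\begin{proposition}\label{prop:equal}
Fix $c>0$, $0<p<1$ and $1\le d<D$. For almost every $g$, the conclusion of Theorem~\ref{thm:blind} holds with $\cT_\varepsilon=\cT$ for all statistics \eqref{eq:Q} built from these frequencies. Here $f_0$ also depends on $c$ and $p$.
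\end{proposition}

Thus, at fixed $c$ and $p$, equal weights have a resolution limit that more features and data cannot remove. The limit may be very small, so this does not conflict with the experiments in \cite{CJ}.

\subsection{Computational Complexity Analysis}

With masks of size $d+1$, computing $Z(x)$ takes $\mathcal O((d+1)m)$ operations, against $\mathcal O(Dm)$ for dense frequencies. Bernoulli masks with $p=(d+1)/D$ have the same expected cost. Evaluating $Q$ adds $\mathcal O(ma)$ operations for $a$ retained components, and forming and diagonalizing $R$ costs $\mathcal O(nm^2+m^3)$.

Theorem~\ref{thm:detect} allows $m=n=\lceil\sigma^{-\delta}\rceil$. An argument based on the usual $m^{-1/2}$ kernel error would need about $\sigma^{-4}$ features to resolve values of $Q$ of size $\sigma^2$. Our statements are asymptotic for a fixed process. How small $\sigma$ must be depends on $g$, $\mu$, $D$, $r$, $\delta$ and the mask law, and we do not estimate this dependence.

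\section{Conclusion}\label{sec:conc}

For a generic smooth process on a closed $d$-dimensional state manifold with $D\ge3d+1$ sensors, features that read $d+1$ sensors detect faults almost down to the level of small bounded noise. For $d\ge2$, features that read at most $d-1$ sensors leave the mean of $Q$ almost unable to rise under small biases. The sparsity should therefore be chosen from the intrinsic dimension, and closeness to the Gaussian kernel is not required.

We have not decided the case of exactly $d$ sensors. Local relations exist there, but they need not extend over the whole manifold. Time-lagged vectors are also not covered, since their coordinates cannot be perturbed independently.

\section*{Supplementary Materials}

Throughout, $c$ and $C$ are positive constants that may change from line to line.

\subsection*{S1. Proof of Lemma~\ref{lem:relations}}

\emph{General position.} For distinct states $t_1,\dots,t_q$ and $N\ge2q$, the linear map $P\mapsto(P(t_1),\dots,P(t_q),dP(t_1))$ is onto. Consider a condition of codimension $k$ on these values, involving $\ell<k$ free real parameters, the states included. Its solutions, as pairs of $P$ and parameters, form a countable union of manifolds of dimension less than that of the space of $P$. So for almost every $P$ there is no solution.

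We apply this with at most $D+6$ states. Real $q\times d$ matrices of rank less than $d$ have codimension $q-d+1$ when $q\ge d$. Hence almost every $g$ has the following properties, in which the listed states are distinct.
\begin{enumerate}
\item[(G1)] If $g_{A_j}(t_j)=x_{A_j}$ for all $j$ and some $x\in\R^D$, then $\sum_j(|A_j|-d)\le D$.
\item[(G2)] If $g_{A_j}(t_j)=g_{A_j}(t)$ for all $j$, then $E:=\sum_j(|A_j|-d)\le d$. If also $|F|\ge d$ and $dg_F(t)$ has rank less than $d$, then $E+|F|-d+1\le d$.
\item[(G3)] There are no six states with $g(t_1')-g(t_1)=g(t_2')-g(t_2)=g(t_3')-g(t_3)$.
\end{enumerate}
The last property uses $2D>6d$.

\emph{Points outside $\cM$.} Suppose that $x\notin\cM$ but $x_S\in\cM_S$ for every $(d+1)$-set $S$. For a state $t$, the set $A(t)=\{i:g_i(t)=x_i\}$ is a proper subset of $[D]$. Call $t$ a witness if its excess $|A(t)|-d$ is positive. By (G1) there are $q\le D$ witnesses, with total excess at most $D$.

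For any $d$-set $J$, the witness sets containing $J$ cover $[D]\setminus J$. Their total excess is therefore at least $D-d$, and the other witnesses have total excess at most $d$. Take the $\min(q,d)$ witnesses of largest excess, and choose $J$ to contain an index outside each of their sets. Some witness set contains $J$, so $q>d$. The $d$ chosen witnesses have total excess at most $d$, so every witness has excess one. Each then covers a single $(d+1)$-set, which gives $\binom D{d+1}\le D$. This is false because $2\le d+1\le D-2$.

Thus every $x\notin\cM$ has $x_S\notin\cM_S$ for some $(d+1)$-set $S$. A small bump function at $x_S$ vanishes on $\cM_S$ and gives the bound in (a) near $x$.

\emph{Points of $\cM$.} Fix $t$. Let $t_1,\dots,t_q$ be the other states whose sets $A_j=\{i:g_i(t_j)=g_i(t)\}$ have more than $d$ elements. By (G2), $q\le E\le d$. In particular $g$ is injective. Delete from $[D]$ some $|A_j|-d+1$ indices of each $A_j$. The remaining set $F$ satisfies $|F|\ge D-2E>d$ and $|F\cap A_j|<d$ for all $j$. If $dg_F(t)$ had rank less than $d$, then (G2) would give $D\le2d-1+E<3d$. So there is a $d$-set $J\subset F$ with $dg_J(t)$ invertible.

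Let $i\notin J$ and $S=J\cup\{i\}$. No $A_j$ contains $J$, so $t$ is the only preimage of $g_S(t)$. By compactness, near $g_S(t)$ the set $\cM_S$ is the graph $x_i=g_i(g_J^{-1}(x_J))$, where $g_J^{-1}$ is the local inverse. Let $\varphi_i$ be $x_i-g_i(g_J^{-1}(x_J))$ times a cut-off of small support that equals one near $g_S(t)$. Then $\varphi_i$ vanishes on $\cM_S$. For $x$ near $g(t)$,
\[
\dist(x,\cM)^2\le\|x-g(g_J^{-1}(x_J))\|^2=\sum_{i\notin J}\varphi_i(x_{J\cup\{i\}})^2 .
\]
Finitely many neighborhoods of these two types cover the ball $\|x\|\le r$. This proves (a).

For (b), the relation $g(t')=g(t)+f$ defines an injective partial map $t\mapsto t'$ without fixed points. An infinite domain would give three disjoint pairs, contrary to (G3). \qed

\subsection*{S2. Proofs of Theorem~\ref{thm:detect} and Corollary~\ref{cor:detect}}

We use a standard sampling inequality; see \cite{Wendland}. Let $\Gamma\subset\R^q$ be a box with sides at least one, and let a finite set $Y\subset\Gamma$ be $\eta$-dense in it. For fixed $K$ and small $\eta$,
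\begin{equation}\label{eq:sampling}
\sup_\Gamma|F|\le C\max_Y|F|+C\eta^K\|F\|_{C^K},
\end{equation}
where $C$ depends only on $q$ and $K$. Indeed, on a subcube of side $L\eta$, the function $F$ is within $C(L\eta)^K\|F\|_{C^K}$ of a polynomial of degree less than $K$. For a large constant $L$, Markov's polynomial inequality bounds that polynomial by twice its maximum over the points of $Y$ in the subcube. Using finitely many charts, \eqref{eq:sampling} also holds on $\cT$.

By \eqref{eq:sampling} and the Hahn--Banach theorem, for each $\psi\in L^1(\Gamma)$ there are weights $\omega_y$ with $\sum_Y|\omega_y|\le C\|\psi\|_1$ and
\begin{equation}\label{eq:quad}
\Big|\int_\Gamma F\psi-\sum_{y\in Y}\omega_yF(y)\Big|\le C\eta^K\|\psi\|_1\|F\|_{C^K}\qquad\text{for all }F\in C^K(\Gamma).
\end{equation}

Enlarge $r$ so that the ball contains the unit neighborhood of $\cM$. Fix an integer $K\ge(2D+4)/\delta$, so that $b^K\le\sigma$. Note that $m,n\ge b^{-2D-4}$. The following events have probability tending to one.
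\begin{enumerate}
\item[(E1)] We have $m^{-1}\sum_j\|\xi_j\|^{2K}\le C$. Hence all derivatives of $Z$ of order $k\le K$ have norm at most $Cb^{-k}$.
\item[(E2)] In a fixed cover of $\cT$ by $\mathcal O(b^{-2d})$ balls of radius $b^2$, each ball contains at least $cnb^{2d}$ training states.
\item[(E3)] For each mask support $S$ of positive probability, divide $\Gamma_S=[-1/b,1/b]^S\times[0,2\pi]$ into boxes with sides between $b/2$ and $b$. Each box contains the parameters $(w_{j,S},u_j)$ of at least $L=\lceil cmb^{2D+1}\rceil$ features with support $S$.
\end{enumerate}
The first follows from Chebyshev's inequality, and the others from Chernoff and union bounds. Assume all three.

\emph{Upper bound.} Let $v$ be a unit vector with $V^\top v=0$, and put $F(t)=v^\top\overline Z(g(t))$. Since $v^\top Rv\le\lambda$, the root mean square of $F$ over the training states is at most $\sqrt\lambda+C\sigma/b\le C\sigma b^{-2}$. By (E2), each ball contains a training state at which $|F|\le C\sigma b^{-d-2}$. These states are $2b^2$-dense, and $\|F\|_{C^K}\le Cb^{-K}$. So \eqref{eq:sampling} gives $\sup|F|\le C\sigma b^{-d-2}$. Taking the supremum over $v$ and using (E1), we obtain
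\begin{equation}\label{eq:upper}
\sqrt{Q(x)}\le C\sigma b^{-d-2}+Cb^{-1}\dist(x,\cM).
\end{equation}

\emph{Lower bound.} Let $\varphi$ be a function from Lemma~\ref{lem:relations}(a). Its variables lie in some mask support $S$ of positive probability. After multiplying by a cut-off in the other variables of $S$, equal to one on the ball, we may regard $\varphi$ as an element of $C_c^\infty(\R^S)$. Write $\varphi(x_S)=\int\hat\varphi(w)e^{\mathrm iw^\top x_S}dw$ and $\psi(w,u)=\pi^{-1}\operatorname{Re}(\hat\varphi(w)e^{-\mathrm iu})$. Then
\[
\varphi(x_S)=\int_{\R^S}\int_0^{2\pi}\psi(w,u)\cos(w^\top x_S+u)\,du\,dw .
\]
Here $\|\psi\|_1\le C$, and the mass of $|\psi|$ outside $\Gamma_S$ is $\mathcal O(b^K)$. For $\|x\|\le r$, the cosine has bounded $C^K$ norm in $(w,u)$.

By (E3) there are $L$ disjoint sets of features, each with one member in every box. Apply \eqref{eq:quad} to each set and average the results. The averaged weights have Euclidean norm at most $C/\sqrt L$. This gives $v\in\R^m$ with
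\[
\|v\|\le C\sqrt{m/L}\le Cb^{-D-1},\qquad \sup_{\|x\|\le r}|v^\top Z(x)-\varphi(x_S)|\le C\sigma .
\]
At the training samples $|\varphi|\le C\sigma$. Hence $v^\top Rv\le C\sigma^2$, and $\|V^\top v\|\le C\sigma/\sqrt\lambda=Cb^2$.

Given $x$ in the ball, let $y$ be a nearest point of $\cM$, put $\Delta=\|x-y\|$, and choose $\varphi$ with $|\varphi(x_S)|\ge c\Delta$. Splitting $v$ into its principal and residual parts gives
\[
c\Delta\le C\sigma+|v^\top(Z(x)-Z(y))|\le C\sigma+Cb\Delta+\|v\|\big(\sqrt{Q(x)}+\sqrt{Q(y)}\big).
\]
For small $b$ the term $Cb\Delta$ is absorbed on the left. Using \eqref{eq:upper} at $y$ and $d+2\le D+1$, we get $\Delta\le Cb^{-2D-2}(\sqrt{Q(x)}+\sigma)$. Since $\sigma^{-\delta}=b^{-2D-4}$, this and \eqref{eq:upper} prove \eqref{eq:twosided} for small $\sigma$.

\emph{The corollary.} By \eqref{eq:twosided}, every normal reading has $\sqrt Q\le2\sigma^{1-\delta}$. Every point of the ball at distance at least $3\sigma^{1-2\delta}$ from $\cM$ has $\sqrt Q\ge3\sigma^{1-\delta}-\sigma>2\sigma^{1-\delta}$. This proves (a). For (b), enlarge $r$ by $\|f\|$. Then $\sqrt{Q_\alpha}\le2\alpha^{-1/2}\sigma^{1-\delta}$, while
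\[
\sqrt{Q(X+f)}\ge\sigma^\delta\dist(g(T)+f,\cM)-\sigma .
\]
The distance is almost surely positive by Lemma~\ref{lem:relations}(b), and $\delta<1/2$. This proves (b). \qed

\subsection*{S3. Proof of Theorem~\ref{thm:norm}}

We work in the charts of a fixed finite atlas, so that $t$ ranges over an open subset of $\R^d$.

\subsubsection*{Step 1. Derivatives across the manifold}

The next lemma uses the coefficient count familiar from work on Hilbert's thirteenth problem \cite{VH}. Its conclusion is in the spirit of Gromov's algebraic inversion of generic differential operators \cite[Section~2.3.8]{Gromov}.

\begin{lemma}\label{lem:jet}
There is a nonzero polynomial $P_0$ in finitely many partial derivatives of $g$ with the following property. On the open set where $P_0\ne0$, there are linear differential operators $L_1,\dots,L_D$ in $t$, with smooth coefficients, such that
\[
(\partial_ih)\circ g=L_i(h\circ g)
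\]
for every $h=\sum_{S\in\cS}h_S(x_S)$ with smooth terms.
\end{lemma}

\begin{proof}
Take indeterminates $c_{i\beta}$, where $i\in[D]$ and $\beta$ is a nonzero multi-index in $d$ variables. Let $\mathbb K$ be the field of rational functions in them over $\mathbb Q$, and put $G_i(t)=\sum_\beta c_{i\beta}t^\beta$. Call a monomial in $x$ admissible if it involves at most $d-1$ variables. Let $\widehat\cA$ be the space of formal power series over $\mathbb K$ with only admissible monomials. We claim that $h\mapsto h\circ G$ is injective on $\widehat\cA$.

Suppose that $h\circ G=0$. Differentiating each coefficient with respect to $c_{i\beta}$ gives
\begin{equation}\label{eq:derive}
t^\beta\,\big((\partial_ih)\circ G\big)=-\frac{\partial h}{\partial c_{i\beta}}\circ G,\qquad\text{where }\frac{\partial h}{\partial c_{i\beta}}\in\widehat\cA .
\end{equation}
Assume that $(\partial_ih)\circ G$ is nonzero, with lowest degree $k_0$. Work modulo terms of degree greater than $k+k_0$. The left sides of \eqref{eq:derive} with $1\le|\beta|\le k$ are then linearly independent, and there are $\binom{k+d}{d}-1$ of them. The right sides lie in the span of the series $G^\gamma$ with $x^\gamma$ admissible and $|\gamma|\le k+k_0$. There are only $\mathcal O(k^{d-1})$ of these, which is a contradiction for large $k$.

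So the kernel is closed under every $\partial_i$. All its elements have zero constant term, and hence the kernel is zero.

Let $\mathcal E$ be the vector space whose basis consists of the coefficient functionals of the admissible monomials. Its algebraic dual is $\widehat\cA$. Each functional $h\mapsto[t^\beta](h\circ G)$ belongs to $\mathcal E$, and no nonzero $h$ is annihilated by all of them. Therefore they span $\mathcal E$. In particular there are finite identities
\[
[x_i]h=\sum_\beta r_{i\beta}\,[t^\beta](h\circ G),\qquad r_{i\beta}\in\mathbb K,\quad h\in\widehat\cA .
\]
Let $P_0$ be a common denominator of the $r_{i\beta}$. For each admissible monomial these are rational identities in the $c_{i\beta}$. They remain valid when the $c_{i\beta}$ are replaced by the Taylor coefficients of $g$ at a point $t$ with $P_0\ne0$. Applying them to a sufficiently long Taylor polynomial of $h$ at $g(t)$ proves the lemma.
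\end{proof}

\subsubsection*{Step 2. Regular states and notation}

For $S\in\cS$, define the vector field $Y_S\phi=\det(\nabla g_S,\nabla\phi)$. It annihilates all functions of $g_S$. For distinct $A,S\in\cS$ with $q=|A\setminus S|$, consider the Wronskian
\begin{equation}\label{eq:wronski}
\det\big(Y_A^{\,k}\,Y_S\,g_l\big)_{0\le k<q,\ l\in A\setminus S}.
\end{equation}
This is a polynomial in the derivatives of $g$, and it is not the zero polynomial. To see this, write $A\setminus S=\{l_1,\dots,l_q\}$ and $S\setminus A=\{s_1,\dots,s_q\}$. Take $t=(x_A,y)$, $g_A=x_A$ and $g_{s_k}=x_{l_k}-y^k/k$. Then $Y_A=\pm\partial_y$ and $Y_Sg_{l_k}=\pm y^{k-1}$, so \eqref{eq:wronski} is nonzero.

Call a state \emph{regular} if, in some chart of the atlas, $P_0$ and all the Wronskians are nonzero there. Let $\cT_0$ be the open set of regular states. For large $N$, polynomial perturbations realize all values of the relevant derivatives at any given state. By Fubini's theorem, $\mu(\cT_0)=1$ for almost every $g$.

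Fix a regular state $t_0$. Each $Y_S$ is nonzero there, so locally there is a function $y_S$ with $Y_Sy_S=1$. Then $(g_S,y_S)$ is a chart with Jacobian one, in which $Y_S=\partial_y$. It follows that every $Y_S$ is divergence free in each of these charts. Shrink $\Omega$ so that, in each of them, its closure lies inside a box on which $P_0$ and the Wronskians are bounded away from zero.

Let $|A|\le d-1$ and let $\phi$ be supported in $\Omega$. We write $g_{A*}\phi$ for the density of the image of $\phi\,dt$ under $g_A$. It is obtained by integrating out the other coordinates in a chart $(g_S,y_S)$ with $S\supset A$. So $g_{A*}$ is bounded in $L^2$ and in every $C^k$ norm. For a function $\chi$ on $\R^D$, we write $\pi_{A*}\chi$ for its marginal on $\R^A$.

Put $I(t,\rho)=g(t)+[-\rho,\rho]^D$, and let $\|h\|_I$ denote the root mean square of $h$ on a cube $I$. In Steps 3--6, the centers $t$ are close to $t_0$ and the radii $\rho$ are small. Constants do not depend on $t$, $\rho$ or $h$.

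Let $E_i$ integrate the variable $x_i$ against a compactly supported probability density. Expanding $\prod_i((1-E_i)+E_i)$ gives the Hoeffding decomposition
\begin{equation}\label{eq:hoeffding}
h=\sum_{|A|\le d-1}\ \prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i\,h\qquad(h\in\cA).
\end{equation}
For the uniform densities on a small cube $I$, the terms are orthogonal on $I$. Grouping them, and extending each group by zero outside $I_S$, we obtain
\begin{equation}\label{eq:split}
h=\sum_{S\in\cS}h_S\ \text{ on }I,\qquad \|h_S\|_{L^2(\R^S)}\le\|h\|_I .
\end{equation}

\subsubsection*{Step 3. Matching marginals}

\begin{lemma}\label{lem:match}
For each smooth $\chi$ supported in $I(t,\rho)$, there is a smooth function $a$, supported within distance $C\rho$ of $t$, such that $g_{S*}a=\pi_{S*}\chi$ for all $S\in\cS$. For each $k$ there is $k'$ with $\|a\|_{C^k}\le C_k\rho^{-k'}\|\chi\|_{C^{k'}}$.
\end{lemma}

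\begin{proof}
List the members of $\cS$ as $S_1,S_2,\dots$. We match the first $j$ marginals by induction, starting from $a=0$ for $j=0$.

In the chart $(g_{S_j},y_{S_j})$, let $a_0$ be the product of $\pi_{S_j*}\chi$ and a bump of mass one and width $\rho$ in $y$, centered at $y_{S_j}(t)$. Then $a_0$ matches the $S_j$ marginal. Let $\theta_i$ be a smooth probability density of width $\rho$ centered at $g_i(t)$. With these densities, \eqref{eq:hoeffding} can be written as $h=\sum_{|A|\le d-1}n_A\prod_{i\notin A}E_ih$ for fixed integers $n_A$. Hence the smooth function
\[
\chi'(x)=\sum_{|A|\le d-1}n_A\,(g_{A*}a_0)(x_A)\prod_{i\notin A}\theta_i(x_i)
\]
satisfies $\int h\chi'=\int(h\circ g)a_0$ for all $h\in\cA$. It is supported in $I(t,C\rho)$.

The difference $\chi-\chi'$ has zero $S_j$ marginal. Put $\Theta_i\psi=\theta_i(x_i)\int\psi\,dx_i$. Then $\prod_{i\notin S_j}\Theta_i$ annihilates $\chi-\chi'$. Telescoping this product writes $\chi-\chi'$ as a sum over $i\notin S_j$ of terms with zero integral in $x_i$. Taking primitives gives
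\[
\chi-\chi'=-\sum_{i\notin S_j}\partial_i\chi_i,
\]
with each $\chi_i$ smooth and supported in $I(t,C\rho)$. By induction, choose $a_i$ that matches the first $j-1$ marginals of $\chi_i$.

Let $h$ be a smooth function of $x_{S_l}$, where $l\le j$, and let $i\notin S_j$. Then $\int(\partial_ih)\chi_i=\int((\partial_ih)\circ g)a_i$. For $l<j$ this is the induction hypothesis, and for $l=j$ both sides are zero. By Lemma~\ref{lem:jet},
\[
\int h\chi=\int(h\circ g)\Big(a_0+\sum_{i\notin S_j}L_i^*a_i\Big),
\]
where $L_i^*$ is the formal adjoint. The bracket is the required $a$. Each of the finitely many operations enlarges the radius by a constant factor, and costs finitely many derivatives and powers of $1/\rho$.
\end{proof}

\subsubsection*{Step 4. Averaging along fibers}

The next proof adapts the velocity averaging argument of kinetic theory \cite{GLPS,DL}. Let $\tau_{i,\epsilon}$ denote translation by $\epsilon$ in the variable $x_i$, and put $\nu=1/(16d)$.

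\begin{lemma}\label{lem:average}
Let $|A|\le d-1$, $S\in\cS$ and $i\in A\setminus S$. For $a\in C_c^1(\Omega)$ and $u\in L^2(\R^S)$, the function $F=g_{A*}(a\cdot u\circ g_S)$ satisfies
\[
\|\tau_{i,\epsilon}F-F\|_2\le C|\epsilon|^\nu\|a\|_{C^1}\|u\|_2 .
\]
\end{lemma}

\begin{proof}
Integrating out other variables over a bounded set is bounded in $L^2$ and commutes with $\tau_{i,\epsilon}$. So we may enlarge $A$ to a member of $\cS$. We may also assume that $u$ is smooth and that $\epsilon>0$ is small.

Use the chart $(x_A,y)=(g_A,y_A)$ and put $\phi=a\cdot u\circ g_S$. Then $F=\int\phi\,dy$, and
\[
M:=\|\phi\|_2+\|Y_S\phi\|_2\le C\|a\|_{C^1}\|u\|_2 .
\]
With $x'=x_{A\setminus S}$, we have $Y_S=W\cdot\nabla_{x'}+W_0\partial_y$, where $W=(Y_Sg_l)_{l\in A\setminus S}$. The variables $x_{A\cap S}$ are parameters. We suppress them and integrate over them at the end.

Take a smooth partition of unity in $x'$ at scale $\eta=\epsilon^{1/2}$, with bounded overlap and centers $x'_k$. It splits $\phi$ into pieces $\phi_k$. Put $W_k(y)=W(x_k',y)$. Since $Y_S$ is divergence free,
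\[
W_k\cdot\nabla_{x'}\phi_k=\nabla_{x'}\cdot G_k+\partial_yH_k+J_k,
\]
where $G_k=(W_k-W)\phi_k$, $H_k=-W_0\phi_k$ and $J_k=Y_S\phi_k$. The $\ell^2$ sums over $k$ of the $L^2$ norms of $\phi_k$, $G_k$, $H_k$ and $J_k$ are at most $CM$, $C\eta M$, $CM$ and $CM/\eta$, respectively.

Take Fourier transforms in $x'$, and put $w(y)=W_k(y)\cdot\xi/|\xi|$. Then
\begin{equation}\label{eq:transport}
\mathrm i|\xi|\,w\,\hat\phi_k=\mathrm i\xi\cdot\hat G_k+\partial_y\hat H_k+\hat J_k .
\end{equation}
By \eqref{eq:wronski}, at each $y$ some derivative of $w$ of order less than $q$ has absolute value at least $c$. The range of $y$ therefore splits into boundedly many intervals, on each of which one such derivative stays bounded below. The van der Corput sublevel estimate gives $|\{y:|w(y)|\le s\}|\le Cs^{1/d}$ for $s\le1$, uniformly in $k$, $\xi$ and the parameters.

Put $\vartheta=\epsilon^{1/4}$, and insert
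\[
1=\frac{\vartheta^2}{w^2+\vartheta^2}+\frac{w}{w^2+\vartheta^2}\,w
\]
into $\int\hat\phi_k\,dy$. The first fraction has $L^2(dy)$ norm at most $C\vartheta^{1/(4d)}$, as one sees by splitting at $|w|=\sqrt\vartheta$. The second fraction is at most $1/\vartheta$ in absolute value, and its derivative is at most $C/\vartheta^2$. Using \eqref{eq:transport} and one integration by parts, we get
\[
\Big|\int\hat\phi_k\,dy\Big|\le C\Big(\vartheta^{1/(4d)}\|\hat\phi_k\|+\frac{\|\hat G_k\|}{\vartheta}+\frac{\|\hat H_k\|}{\vartheta^2|\xi|}+\frac{\|\hat J_k\|}{\vartheta|\xi|}\Big),
\]
with norms in $L^2(dy)$. Multiply by $|e^{\mathrm i\epsilon\xi_i}-1|\le\min(2,\epsilon|\xi|)$ and apply Plancherel's theorem. Since $\epsilon\le\eta$, the translated pieces still have bounded overlap. Summing over $k$ gives
\[
\|\tau_{i,\epsilon}F-F\|_2\le CM\Big(\vartheta^{1/(4d)}+\frac\eta\vartheta+\frac\epsilon{\vartheta^2}+\frac\epsilon{\vartheta\eta}\Big)\le CM\epsilon^\nu. \qedhere
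\]
\end{proof}

\subsubsection*{Step 5. An estimate at one scale}

\begin{lemma}\label{lem:scale}
There are constants $C_1$, $C$ and $k$ such that, for all $h\in\cA$ and $0<\gamma\le1$,
\[
\|h\|_{I(t,\rho)}\le\gamma\|h\|_{I(t,C_1\rho)}+C(\gamma\rho)^{-k}\|h\circ g\|_{L^2(\Omega)} .
\]
\end{lemma}

\begin{proof}
Take scales $\rho=\epsilon_0>\epsilon_1>\dots>\epsilon_{D+1}$, to be chosen below. Let $\kappa_l$ be the dilation to $[-\epsilon_l,\epsilon_l]$ of a fixed smooth probability density supported in $[-1,1]$. The point mass $\delta_0$ is the sum of
\[
\Delta_0=\kappa_0,\qquad\Delta_l=\kappa_l-\kappa_{l-1}\quad(1\le l\le D+1),\qquad\Delta_{D+2}=\delta_0-\kappa_{D+1}.
\]
Thus $h$ is the sum of the $(D+3)^D$ pieces $h*(\Delta_{l_1}\otimes\dots\otimes\Delta_{l_D})$.

Fix one piece. Some $l\in\{1,\dots,D+1\}$ does not occur among $l_1,\dots,l_D$. Put $A=\{i:l_i>l\}$. For $i\in A$, the measure $\Delta_{l_i}$ has mass zero, total variation at most two, and support in $[-\epsilon_l,\epsilon_l]$. For $i\notin A$, it is a function that is smooth at scale $\epsilon_{l-1}$. Let $H$ be convolution with $\bigotimes_{i\in A}\Delta_{l_i}$. It annihilates every function that is independent of some $x_i$ with $i\in A$. In particular the piece is zero if $|A|\ge d$, so assume $|A|\le d-1$.

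Fix the coordinates outside $A$ at a point $v\in I(t,\rho)_{A^c}$, and put
\[
\chi(x)=\chi_0(x_A)\prod_{i\notin A}\Delta_{l_i}(v_i-x_i).
\]
Here $\chi_0$ is a cut-off at scale $\rho$ that equals one on $I(t,2\rho)_A$ and is supported in $I(t,3\rho)_A$. Lemma~\ref{lem:match} gives a function $a$ with the same $S$ marginals as $\chi$ for all $S\in\cS$. It satisfies $\|a\|_{C^1}\le C\epsilon_{l-1}^{-k_1}$ for a fixed $k_1$. Choose $C_1\ge3$ so that $g(\operatorname{supp}a)\subset I':=I(t,C_1\rho)$, and apply \eqref{eq:split} on $I'$.

As a function of $x_A\in I(t,\rho)_A$, the piece equals $H\pi_{A*}(h\chi)$. If $S\supset A$, equality of the $S$ marginals gives $\pi_{A*}(h_S\chi)=g_{A*}(a\cdot h_S\circ g_S)$. If $S\not\supset A$, then $H\pi_{A*}(h_S\chi)=0$ on $I(t,\rho)_A$. The piece therefore equals
\[
Hg_{A*}(a\cdot h\circ g)-\sum_{S\not\supset A}Hg_{A*}(a\cdot h_S\circ g_S).
\]
When $A$ is empty, so is the sum. Otherwise apply Lemma~\ref{lem:average} to each of its terms, using the factor of $H$ that belongs to some $i\in A\setminus S$. Averaging over $v$ and normalizing the volume, we bound the root mean square of the piece on $I(t,\rho)$ by
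\[
C\epsilon_{l-1}^{-k_2}\big(\|h\circ g\|_{L^2(\Omega)}+\epsilon_l^{\,\nu}\|h\|_{I'}\big),\qquad k_2=k_1+D .
\]
Choose $\epsilon_l=(c\gamma\epsilon_{l-1}^{k_2})^{1/\nu}$ with $c$ small. The coefficients of $\|h\|_{I'}$ then add up to at most $\gamma$ over all pieces. Each $\epsilon_l$ is at least a constant times a fixed power of $\gamma\rho$, which gives the stated bound.
\end{proof}

\subsubsection*{Step 6. Returning to smaller cubes}

\begin{lemma}\label{lem:spread}
For each $K\ge1$ there is $C_K$ such that, for small $\rho$ and all $h\in\cA$,
\[
\|h\|_{I(t,K\rho)}\le C_K\sup_{|t'-t|\le C_K\rho}\|h\|_{I(t',\rho)} .
\]
\end{lemma}

\begin{proof}
We prove this for sums over $S_1,\dots,S_j$, for all $K$, by induction on $j$. For $j=0$ we have $h=0$.

Let $v\in\R^D$ satisfy $v_{S_j}=0$ and $\|v\|_\infty\le\rho/2$. The difference $D_vh=h(\cdot+v)-h$ involves only $S_1,\dots,S_{j-1}$, and $\|D_vh\|_{I(t',\rho/2)}\le C\|h\|_{I(t',\rho)}$. By induction, for each fixed $K'$, the norm $\|D_vh\|_{I(t,K'\rho)}$ has a bound of the required form, uniformly in $v$.

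Let $x\in I(t,K\rho)$. Since $g_{S_j}$ is a submersion, there is $t'$ with $|t'-t|\le CK\rho$ and $g_{S_j}(t')=x_{S_j}$. Write $x-g(t')=Lv$, with $v$ as above and an integer $L\le CK$. For $U=[-\rho,\rho]^D$, telescoping gives
\[
\|h\|_{x+U}\le\|h\|_{I(t',\rho)}+\sum_{l=0}^{L-1}\|D_vh\|_{g(t')+lv+U} .
\]
All these cubes lie in $I(t,K'\rho)$ for some $K'$ depending only on $K$ and $g$. So the right side has a bound of the required form. Boundedly many cubes $x+U$ cover $I(t,K\rho)$.
\end{proof}

\subsubsection*{Step 7. Absorption}

The last step is an absorption argument of the kind used for interior elliptic estimates \cite{Simon}. Combine Lemma~\ref{lem:scale} with Lemma~\ref{lem:spread}, the latter at radius $\rho/2$ with $K=2C_1$. There is a constant $C_2\ge1$, independent of $\gamma$, such that
\[
\|h\|_{I(t,\rho)}\le\gamma C_2\sup_{|t'-t|\le C_2\rho}\|h\|_{I(t',\rho/2)}+C(\gamma\rho)^{-k}\|h\circ g\|_{L^2(\Omega)} .
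\]
Fix $\gamma=2^{-k-1}/C_2$ and iterate, starting from $t_0$ and a small radius $\rho_0$. All centers stay within $2C_2\rho_0$ of $t_0$, and all cubes lie in a fixed compact set $\Gamma$. After $j$ steps,
\[
\|h\|_{I(t_0,\rho_0)}\le2^{-(k+1)j}\sup_\Gamma|h|+C\rho_0^{-k}\sum_{l<j}2^{-l}\,\|h\circ g\|_{L^2(\Omega)} .
\]
The supremum is finite because $h$ is continuous. Let $j\to\infty$. Since the density of $\mu$ is bounded below, this proves \eqref{eq:norm}. \qed

\subsection*{S4. Proofs of Theorem~\ref{thm:blind} and Proposition~\ref{prop:equal}}

\emph{Theorem~\ref{thm:blind}.} Keep the notation of S3, with $I=I(t_0,\rho_0)$. Fix $a\in C_c^1(\Omega)$ with $g(\operatorname{supp}a)\subset I(t_0,\rho_0/2)$. We claim that, for small $f$ and all $h\in\cA$,
\begin{equation}\label{eq:cont}
\Big|\int a(t)\big[h(g(t)+f)^2-h(g(t))^2\big]dt\Big|\le C\|f\|^{\nu/(2d)}\|h\|_I^2 .
\end{equation}
By \eqref{eq:split}, it suffices to bound $|\Psi(f)-\Psi(0)|$ for each pair $S,S'\in\cS$, where
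\[
\Psi(f)=\int a\;h_S(g_S+f_S)\,h_{S'}(g_{S'}+f_{S'})\,dt .
\]

Mollify $h_S$ at scale $\epsilon$ in the variables of $S\setminus S'$. Moving the mollifier onto $g_{S*}(a\,h_{S'}(g_{S'}+f_{S'}))$ and using Lemma~\ref{lem:average} shows that $\Psi(f)$ changes by at most $C\epsilon^\nu\|h\|_I^2$, uniformly in $f$. Mollify $h_{S'}$ in the variables of $S'\setminus S$ in the same way. If $S=S'$, no mollification takes place.

Put $A=S\cap S'$. By the Cauchy--Schwarz inequality, the product $\Pi$ of the two mollified functions satisfies
\[
\int\sup_{x_{A^c}}\big(|\Pi|+|\nabla_{A^c}\Pi|\big)\,dx_A\le C\epsilon^{-d}\|h\|_I^2 .
\]
In the chart $(g_S,y_S)$, translate the coordinates $x_A$ by $-f_A$. This removes the bias from the arguments in $A$. It changes the weight $a$ and the other arguments of $\Pi$ by $\mathcal O(\|f\|)$. Therefore
\[
|\Psi(f)-\Psi(0)|\le C\big(\epsilon^\nu+\|f\|\epsilon^{-d}\big)\|h\|_I^2 .
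\]
Taking $\epsilon=\|f\|^{1/(2d)}$ proves \eqref{eq:cont}.

Choose a compact set $\cT_\varepsilon\subset\cT_0$ with $\mu(\cT_\varepsilon)\ge1-\varepsilon$. Choose a smooth function $\zeta$, compactly supported in $\cT_0$, with $\mathbf 1_{\cT_\varepsilon}\le\zeta\le1$. A partition of unity writes $\zeta\,d\mu$ as a finite sum of weights $a\,dt$ as above. By \eqref{eq:cont} and Theorem~\ref{thm:norm},
\[
\int\zeta\,h(g+f)^2\,d\mu\le\big(1+C\|f\|^{\nu/(2d)}\big)\int h(g)^2\,d\mu\qquad(h\in\cA).
\]
Choose $f_0$ so that the factor is at most $1+\varepsilon$. The space $\cA$ is translation invariant, so the inequality applies to $h(\cdot+e)$ for every value of the noise. Averaging over $e$ and summing over the squares that make up $Q$ gives \eqref{eq:blind}.

Markov's inequality now bounds the detection rate by $\varepsilon+(1+\varepsilon)\alpha\le\alpha+2\varepsilon$. If $\E Q(X)=0$, then \eqref{eq:blind} bounds it by $\varepsilon$ directly. If $\E Q(X)=\infty$, the chart never alarms. \qed

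\medskip
\emph{Proposition~\ref{prop:equal}.} The constants and all features with the given frequencies span a finite-dimensional, translation-invariant space $\mathcal F$ of analytic functions. Let $\phi_1,\dots,\phi_q$ be a basis, and fix distinct states $t_1,\dots,t_q$. For large $N$, the values of $g=g_0+P$ at these states can be prescribed freely. So $\det(\phi_i(g(t_j)))$ is an analytic function of $P$ that is not identically zero, and it is nonzero almost everywhere.

For such $g$, the quantity $(\int h(g)^2d\mu)^{1/2}$ is a norm on $\mathcal F$. Since $\mathcal F$ is finite-dimensional, translation by $f$ tends to the identity in the corresponding operator norm as $f\to0$. Hence $\int h(g+f)^2d\mu\le(1+\varepsilon)\int h(g)^2d\mu$ for small $f$ and all $h\in\mathcal F$. The rest of the proof is as above. \qed

\end{document}
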